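\documentclass{amsart}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PT}{\mathcal{P}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\gf}{\nabla_{\M}f}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\hw}{\widehat{\vw}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Local agreement for Riemannian active subspaces]
{A Short Proof of Local Agreement for Riemannian Active Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Active subspaces over an embedded Riemannian manifold can be formed by
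parallel transporting gradients to a central tangent space or by projecting
them onto it. Grey proved that the two resulting matrices, their eigenvalues,
and, given a spectral gap, their dominant eigenspaces agree to second order in
the radius of the domain. We reprove this by differentiating one scalar
function along a geodesic. The argument needs no coordinates, Taylor
expansions or curvature estimates, and treats all manifolds at once. It also
identifies the best constant, previously unspecified in general, as the squared
norm of the second fundamental form. A linear function on a hypersphere is
extremal.
\end{abstract}

\maketitle

\section{Introduction}
The second moment of the gradient of a function ranks directions by their
average influence on its value. Over a manifold, the gradients must first be
brought to a common tangent space. Parallel transport gives an
\textit{intrinsic} matrix $G_0$, and orthogonal projection in an ambient
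Euclidean space gives an \textit{extrinsic} matrix $H_0$. The main result of
Grey \cite[Prop.~3, with Thm.~1]{grey} is that
$\Vert H_0-G_0\Vert=\mathcal{O}(R^2)$ over a geodesic ball of radius $R$, with
corresponding bounds on eigenvalues and eigenspaces. We state this result with
an explicit constant and reduce it to one scalar inequality
(section~\ref{sec:view}), then show over the hypersphere that the constant is
optimal (section~\ref{sec:sphere}). Appendix~\ref{app:geo} recalls the Gauss
formula, which is the only geometric input, and Appendix~\ref{app:proofs}
contains the proofs.

\subsection{Related work}
Euclidean active subspaces are developed in \cite{constantine}. The ambient
gradient outer product over a manifold comes from \cite{mukherjee,wu}, and the
transported version and the comparison theorem are due to Grey \cite{grey}.

The proof in \cite{grey} is the only one we know of. It first treats
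hyperspheres through a closed formula for transport. For a general manifold it
compares projection and transport separately with the frame of normal
coordinates. One comparison is a Taylor expansion of the differential of the
embedded exponential map. The other uses the growth of the Christoffel symbols
and Gr\"onwall's inequality. An expansion of rank-one matrices then gives the
bound, with a constant that depends on the second fundamental form and the
curvature and is not computed.

The reason for a quadratic rate is well known: a parallel field changes only
in normal directions, and projection discards these to first order. This
cancellation appears in \cite{grey} and, earlier, in the asymptotic expansions
of Singer and Wu \cite[App.~B]{singer}. Li, Balasubramanian and Ma
\cite[Thm.~4.1]{li} compare vector transport with parallel transport under a
bound on the second fundamental form.

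Our technique is closest to work on the variation of tangent spaces by
Niyogi, Smale and Weinberger \cite{nsw}, Boissonnat, Lieutier and Wintraecken
\cite{blw}, and Hielscher and Lippert \cite[proof of Thm.~2.9]{hielscher}.
From it we borrow the observation that a unit parallel field is an ambient
curve of bounded speed. We apply that observation to two fields at once. The
passage from matrices to spectra is the classical one of Weyl and of Davis and
Kahan \cite{davis}, as in \cite{grey}, and we include it for completeness.

\subsection{Contributions}
This note provides:
\begin{itemize}
\item a proof of the full comparison theorem (Thm.~\ref{thm:main}) in which
one differentiation, \eqref{eq:key}, replaces the hypersphere formula, both
coordinate comparisons, and the rank-one expansion;
\item the explicit constant $\kappa^2$ on every manifold, where $\kappa$ bounds
the second fundamental form over the support. On the unit hypersphere this is
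$1$, in place of $1+R^2/4$;
\item a refinement, not needed for the theorem, that is attained with equality
and shows $\kappa^2$ to be optimal (Prop.~\ref{prop:sharp}).
\end{itemize}

\section{The two perspectives}
\label{sec:view}

\subsection{Domain \& measure}
Let $\iota:\M\hookrightarrow\R^m$ be a smooth isometric embedding of a
Riemannian $n$-manifold. We identify $\M$ with its image and each $T_p\M$ with
a subspace of $\R^m$, so the metric is the Euclidean inner product
$\ip{\cdot}{\cdot}$. The symbol $\Vert\cdot\Vert$ denotes the Euclidean norm of
a vector and the spectral norm of a matrix.

Fix a center $p_0$ and a radius $R$ below the injectivity radius at $p_0$. Let
$\mu$ be a Borel probability measure whose support $\X$ lies in the closed
geodesic ball of radius $R$ about $p_0$. As for the wrapped measures of
\cite[Def.~2]{grey}, the support is \textit{star-shaped}: for each $p\in\X$ it
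contains the minimizing geodesic from $p_0$ to $p$. Write
$\PT_p:T_p\M\to T_{p_0}\M$ for parallel transport along that geodesic. With
$\II$ the second fundamental form, set
\begin{equation}\label{eq:kappa}
\kappa:=\sup\bigl\{\Vert\II_p(\vu,\vv)\Vert \,:\, p\in\X,\
\vu,\vv\in T_p\M,\ \Vert\vu\Vert=\Vert\vv\Vert=1\bigr\},
\end{equation}
which is finite because $\X$ is compact.

\subsection{Intrinsic \& extrinsic averages}
Let the columns of $E_0\in\R^{m\times n}$ be an orthonormal basis of
$T_{p_0}\M$, and let $\pi_0:=E_0E_0^{\top}$ be the projection onto that space.

\begin{definition}[\cite{grey}]\label{def:averages}
For a function $f$ whose Riemannian gradient $\gf$ is square-integrable
against $\mu$, put
\[
G_0:=\int_{\X}\bigl(E_0^{\top}\PT_p\gf\bigr)
\bigl(E_0^{\top}\PT_p\gf\bigr)^{\top}d\mu,\qquad
C_\iota:=\int_{\X}(\gf)(\gf)^{\top}d\mu,\qquad
H_0:=E_0^{\top}C_\iota E_0 .
\]
\end{definition}

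All three matrices are positive semidefinite. Eigenvalues $\lambda_i(\cdot)$
are listed in decreasing order, and a \textit{dominant $r$-eigenspace} is the
span of the first $r$ vectors of a correspondingly ordered orthonormal
eigenbasis. The distance between two $r$-dimensional subspaces is the norm of
the difference of their orthogonal projections. It equals
$\Vert Z^{\top}U\Vert$, where the columns of $U$ are an orthonormal basis of
one subspace and those of $Z$ are an orthonormal basis of the orthogonal
complement of the other \cite[\S2.6]{golub}.

\subsection{Local analysis}
A symmetric matrix is controlled by its quadratic form, so it is enough to
compare a vector with its transport against one central direction at a time.

\begin{lemma}[Scalar comparison]\label{lem:scalar}
Let $p\in\X$ and $\ell:=d(p,p_0)$. For every $\vv\in T_p\M$ and every unit
$\hw\in T_{p_0}\M$,
\[
\bigl|\ip{\vv}{\hw}^2-\ip{\PT_p\vv}{\hw}^2\bigr|
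\leq\kappa^2\ell^2\,\Vert\vv\Vert^2 .
\]
\end{lemma}

Averaging this inequality gives the comparison theorem.

\begin{theorem}[Local agreement]\label{thm:main}
Write $\delta:=\Vert H_0-G_0\Vert$.
\begin{enumerate}
\item[(i)] $H_0=\int_{\X}(E_0^{\top}\gf)(E_0^{\top}\gf)^{\top}d\mu$, and for
$\vw\in\R^n$ and $\hw:=E_0\vw$,
\[
\vw^{\top}H_0\vw=\int_{\X}\ip{\gf}{\hw}^2\,d\mu
=\int_{\X}\ip{\pi_0\gf}{\hw}^2\,d\mu .
\]
\item[(ii)] The two matrices satisfy
\[
\delta\leq\kappa^2\int_{\X}d^2(p,p_0)\,\Vert\gf(p)\Vert^2\,d\mu(p)
\leq\kappa^2R^2\sup_{\X}\Vert\gf\Vert^2 .
\]
\item[(iii)] $|\lambda_i(H_0)-\lambda_i(G_0)|\leq\delta$ for every $i$. If
$\eta:=\lambda_r(G_0)-\lambda_{r+1}(G_0)>0$, then the distance $s$ between
dominant $r$-eigenspaces of $G_0$ and $H_0$ satisfies $s\leq2\delta/\eta$, and
also $s\leq\delta/(\eta-\delta)$ when $\delta<\eta$.
\end{enumerate}
\end{theorem}

Part (i) is \cite[Thm.~1]{grey}. Parts (ii) and (iii) are
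\cite[Prop.~3]{grey} with $C=\kappa^2$, including the rates $\mathcal{O}(R^2)$
for eigenvalues and $\mathcal{O}(R^2/\eta)$ for eigenspaces. The unit
hypersphere has $\kappa=1$ (Appendix~\ref{app:geo}), so the value $C=1+R^2/4$
given for it in \cite{grey} follows as well.

\begin{remark}[Sample averages]
Lemma~\ref{lem:scalar} is pointwise. The theorem therefore holds, with the same
$\kappa$, when $\mu$ is replaced by the empirical measure of any finite sample
from $\X$, and when $\gf$ is replaced by any square-integrable tangent field.
\end{remark}

\section{Sharpness over the hypersphere}
\label{sec:sphere}
A small change to the proof of Lemma~\ref{lem:scalar} gives a bound that a
linear function attains exactly.

\begin{proposition}[Sharp form]\label{prop:sharp}
In the setting of Thm.~\ref{thm:main},
\begin{equation}\label{eq:sharp}
\delta\leq\int_{\X}\sin^2\bigl(\min\{\kappa\,d(p,p_0),\pi/2\}\bigr)\,
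\Vert\gf(p)\Vert^2\,d\mu(p).
\end{equation}
Equality holds on the unit hypersphere $S^n\subset\R^{n+1}$, for every
$0<R\leq\pi/2$, when $f(p)=\ip{\ve}{p}$ for a unit $\ve\in T_{p_0}S^n$ and
$\mu$ is uniform on the arc $\{\exp_{p_0}(t\ve):|t|\leq R\}$.
\end{proposition}

In this example $\delta$ is at least $(\sin R/R)^2$ times the first bound of
Thm.~\ref{thm:main}(ii). Letting $R\to0$ and rescaling the sphere to radius
$1/\kappa$, we see that no smaller function of $\kappa$ can replace $\kappa^2$
in that bound, in any dimension.

\section{Conclusions}
The quadratic agreement of intrinsic and extrinsic active subspaces comes from
the product of two first-order bounds. A unit parallel field moves in a normal
direction at speed at most $\kappa$, and at distance $t$ from the center a unit
central direction has a normal component of length at most $\kappa t$. Neither
the dimensions nor any derivative of the second fundamental form enters, and no
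separate bound on the intrinsic curvature is required.

\appendix

\section{Submanifold background}
\label{app:geo}
For a tangent field $V$ along a curve $\gamma$ in $\M\subset\R^m$, the Gauss
formula \cite[Ch.~8]{lee} splits the ordinary derivative into its tangential
and normal parts,
\[
\dot V=\tfrac{D}{dt}V+\II(\dot\gamma,V).
\]
The field is parallel when the tangential part $\tfrac{D}{dt}V$ vanishes, and
its length is then constant. By \eqref{eq:kappa}, a unit parallel field along a
unit-speed curve in $\X$ therefore satisfies
\begin{equation}\label{eq:gauss}
\dot V(t)\perp T_{\gamma(t)}\M
\qquad\text{and}\qquad
\Vert\dot V(t)\Vert\leq\kappa .
\end{equation}
On the unit hypersphere, differentiating $\ip{V}{\gamma}=0$ gives
$\ip{\dot V}{\gamma}=-\ip{\dot\gamma}{V}$. Hence
$\II_p(\vu,\vv)=-\ip{\vu}{\vv}\,p$ and $\kappa=1$.

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
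By homogeneity take $\Vert\vv\Vert=1$. Along the unit-speed geodesic
$\gamma:[0,\ell]\to\X$ from $p_0$ to $p$, let $V$ and $W$ be the parallel fields
with $V(\ell)=\vv$ and $W(0)=\hw$. By \eqref{eq:gauss} we have
$\ip{\dot V}{W}=0$, $\Vert\dot V\Vert\leq\kappa$, and
$\Vert\hw-W(t)\Vert\leq\kappa t$. Therefore
\begin{equation}\label{eq:key}
\Bigl|\frac{d}{dt}\ip{V}{\hw}^2\Bigr|
=2\,\bigl|\ip{V}{\hw}\bigr|\,\bigl|\ip{\dot V}{\hw-W}\bigr|
\leq2\kappa^2t .
\end{equation}
Integrate over $[0,\ell]$ and note that $V(0)=\PT_p\vv$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
(i) Move the constant factors $E_0$ and $\vw$ inside the integral defining
$C_\iota$. The last equality holds because $\pi_0$ is symmetric and fixes
$\hw$.

(ii) For unit $\vw$, the vector $\hw=E_0\vw$ is also unit, and (i) and
Def.~\ref{def:averages} give
\[
\vw^{\top}(H_0-G_0)\vw
=\int_{\X}\Bigl(\ip{\gf}{\hw}^2-\ip{\PT_p\gf}{\hw}^2\Bigr)d\mu .
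\]
Since $H_0-G_0$ is symmetric, $\delta$ is the largest absolute value of the
left side over unit $\vw$. Apply Lemma~\ref{lem:scalar} to the integrand, and
then $d(p,p_0)\leq R$.

(iii) The two quadratic forms differ by at most $\delta$ on unit vectors, so
the eigenvalue bound follows from the Courant--Fischer formula
$\lambda_i(A)=\max_{\dim L=i}\,\min_{\vw\in L,\,\Vert\vw\Vert=1}\vw^{\top}A\vw$.
Let $U$ hold the first $r$ orthonormal eigenvectors of $G_0$ and $Z$ the last
$n-r$ of $H_0$, so that $G_0U=U\Lambda$ and $H_0Z=Z\widetilde\Lambda$ with
$\Lambda,\widetilde\Lambda$ diagonal. Then $S:=Z^{\top}U$ has norm $s\leq1$, and
\[
S\Lambda=\widetilde\Lambda S-Z^{\top}(H_0-G_0)U .
\]
The diagonal entries of $\Lambda$ are at least $\lambda_r(G_0)>0$, and those of
$\widetilde\Lambda$ lie in $[0,\lambda_{r+1}(G_0)+\delta]$. Taking norms gives
$\lambda_r(G_0)\,s\leq(\lambda_{r+1}(G_0)+\delta)\,s+\delta$. Thus
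$\eta s\leq\delta(1+s)$, which yields both bounds on $s$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:sharp}]
Keep the notation of the proof of Lemma~\ref{lem:scalar}, and put
$a:=\ip{\vv}{\hw}$ and $b:=\ip{\PT_p\vv}{\hw}$, both in $[-1,1]$. By the
averaging argument of Thm.~\ref{thm:main}(ii), it suffices to show
$|a^2-b^2|\leq\sin^2(\min\{\kappa\ell,\pi/2\})$. This is immediate if
$\kappa\ell\geq\pi/2$, so assume $\kappa\ell<\pi/2$.

The curve $W$ lies on the unit sphere of $\R^m$ and has speed at most $\kappa$,
so the angle $\theta(t)$ between $\hw$ and $W(t)$ is at most $\kappa t$.
Subtracting $(\cos\theta)W$ in place of $W$ gives
\[
\bigl|\ip{\dot V}{\hw}\bigr|=\bigl|\ip{\dot V}{\hw-(\cos\theta)W}\bigr|
\leq\kappa\sin\theta\leq\kappa\sin(\kappa t).
\]
Integrating, $x:=|a-b|\leq1-\cos(\kappa\ell)$. Since
$|a+b|=2\max\{|a|,|b|\}-x\leq2-x$, we obtain
\[
|a^2-b^2|\leq x(2-x)=1-(1-x)^2\leq\sin^2(\kappa\ell).
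\]

For the equality case, parametrize the arc by
$\gamma(t)=(\cos t)\,p_0+(\sin t)\,\ve$. The gradient at $\gamma(t)$ is
$\ve-(\sin t)\,\gamma(t)=(\cos t)\,\dot\gamma(t)$. Because $\dot\gamma$ is
parallel, its transport to $p_0$ is $(\cos t)\,\ve$, while its projection under
$\pi_0$ is $(\cos^2t)\,\ve$. So $G_0-H_0$ is a multiple of the rank-one
projection $(E_0^{\top}\ve)(E_0^{\top}\ve)^{\top}$, and
\[
\delta=\frac{1}{2R}\int_{-R}^{R}(\cos^2t-\cos^4t)\,dt
=\frac{1}{2R}\int_{-R}^{R}\sin^2t\,\cos^2t\,dt ,
\]
which is the right side of \eqref{eq:sharp}.
\end{proof}

\end{document}
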